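# THE WORST CASE OF YAMAMOTO'S PATH FOLLOWING ALGORITHM UNDER DANTZIG'S PRICING RULE

Claude

*Autonomous unpublished manuscript*

**Abstract** Yamamoto's algorithm finds a stationary point of an affine function $f$ on a polytope $\Omega\subseteq R^n$ given by $m$ inequalities. By generating vertices of $\Omega$ as columns, it works with $n+1$ equations in place of $n+m$. We determine what this saving can cost when every pivot brings in a column of best reduced cost (Dantzig's rule). For $n\ge64$ and $m\ge3n$ the worst-case number of pivots is $(m/n)^{\Theta(n^2)}$. For $m=3n$ this is $2^{\Theta(n^2)}$, although $\Omega$ has only $2^{O(n)}$ faces. The lower bound holds for rational data of polynomial length with $f(x)=x-\hat x$. In these examples the path has just $n$ line segments, and the system of $n+m$ equations traces it in $n$ pivots.

## 1. Introduction

Let $\Omega=\{x\in R^n : a^i\cdot x\le b_i,\ i=1,\dots,m\}$ be a polytope and let $f(x)=Dx+c$. A point $\hat x\in\Omega$ is stationary if

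(1.1) $\quad (x-\hat x)\cdot f(\hat x)\ge0$ for all $x\in\Omega$.

Eaves [7] computes such a point by pivoting in $n+m$ equations. Yamamoto [14] follows a piecewise linear path from an arbitrary point $w\in\Omega$ with only $n+1$ equations. Their columns correspond to vertices of $\Omega$ and are generated by the decomposition principle of Dantzig and Wolfe [4]. He also gives a system of $n+m$ equations, (5.1) of [14], which follows the same path without column generation. He proves finite termination but does not estimate the number of pivots.

Exponential examples are known for many related methods. For the simplex method they begin with Klee and Minty [10]. In fixed dimension $n$, Amenta and Ziegler [1] obtain order $m^{\lfloor n/2\rfloor}$ simplex steps, and Fukuda and Kaluzny [8] obtain order $m^n$ criss-cross steps. Among methods that generate columns or cuts, there are exponential examples for Kelley's method [12, Section 3.3], the double oracle method [15] and Wolfe's method [5,6]. Klein and Young [11] bound the iterations of Dantzig–Wolfe type methods from below in terms of width and accuracy. To our knowledge, no earlier lower bound for column generation exceeds the number of faces of the polytope whose vertices are generated. For $\Omega$ that number is at most $(em/n)^n$.

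In this paper we show that the true worst case is much larger. Let $W(m,n)$ be the worst-case number of pivots in Yamamoto's $n+1$ equations when the entering column always has the best reduced cost, as in [4]. We prove that

(1.2) $\quad (m/n)^{\lfloor n/32\rfloor^2}\le W(m,n)\le(em/n)^{n(n+2)}$ for $n\ge64$, $m\ge3n$.

Thus $\log W(m,n)$ is determined up to a constant factor, and $W(m,n)$ is not bounded by any polynomial in the number of faces.

Like the example of [10], ours is a counter. Its digits, however, take exponentially many values. A basis records a digit by containing one vertex of a polygon inscribed in a parabola. This polygon is the projection of a polytope with few facets, and one copy of that polytope serves all the digits.

Section 2 recalls the algorithm, proves the upper bound and describes the polygon. Section 3 builds the counter. Section 4 embeds it in a stationary point problem and proves (1.2). Section 5 discusses consequences and limitations.

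## 2. Column Generation and Extensions of Polytopes

For a face $F$ of $\Omega$ let $U(F)$ be its set of vertices and $I(F)$ the set of constraints active on all of $F$. The path of [14] has at most one line segment for each face $F$ with $w\notin F$. This segment is described by the system

(2.1)
$$\sum_{i\in I(F)}\mu_ia^i+\sum_{u\in U(F)}\lambda_uDu+\lambda_wDw=-c,\qquad \sum_{u\in U(F)}\lambda_u+\lambda_w=1,\qquad \lambda,\mu\ge0,$$

and the current point is $x=\sum\lambda_uu+\lambda_ww$.

The algorithm starts with $\lambda_w=1$ and $F=\{v\}$, where the vertex $v$ minimizes $f(w)\cdot x$, and maximizes $\lambda_v$. It crosses each later segment by solving a linear program over (2.1) from the basis at hand. When it has passed from a facet $F'$ of $F$ to $F$, this program minimizes $p\cdot x$, where $p\cdot(u-w)$ is zero for $u\in F'$ and negative for $u\in F\setminus F'$. The algorithm stops when $\lambda_w=0$, or when every constraint with $\mu_i>0$ is active at $w$.

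For these linear programs [14] refers to the decomposition principle. We take it in its original form, with one pivot after each pricing.

(2.2) **Dantzig's rule.** At each pivot a column of best reduced cost enters the basis. The best vertex column is found by optimizing a linear function over $F$.

We count only pivots in (2.1), not the work of pricing. In defining $W(m,n)$ we admit the executions that visit no face twice and repeat no basis within a face. The nondegeneracy assumption of [14], or its lexicographic substitute, ensures this.

**Lemma 2.1.** If $m\ge n\ge3$, then $W(m,n)\le(em/n)^{n(n+2)}$.

*proof.* Each nonempty face is obtained by turning at most $n$ inequalities into equations. Hence there are at most $\sum_{i\le n}\binom mi\le V$ such faces, where $V=(em/n)^n$. System (2.1) has at most $V+m+1\le2V$ columns, and so at most $(2V)^{n+1}/(n+1)!\le V^{n+1}$ bases. The total is at most $V^{n+2}$. //

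An *extension* of a polytope $P$ is a polyhedron, given by linear equations and inequalities, together with an affine map of it onto $P$. Let

$$H_L=\operatorname{conv}\{(\ell,\ell^2):\ell=0,\dots,L-1\}.$$

The next lemma is a slightly weaker form of a theorem of Bach, Disser, Huiberts and Mosis [2]. To make the size of the coefficients explicit we include a proof, which uses the reflection idea of [3,9].

**Lemma 2.2.** For integers $q\ge2$ and $k\ge1$, the polygon $H_{q^k}$ is the projection of a polytope in $R^{2k}$ given by $k(q+2)$ inequalities with integer coefficients of $O(k\log q)$ bits.

*proof.* Since $H_1$ is a point, it suffices to pass from $H_L$ to $H_{qL}$ with two new variables and $q+2$ new inequalities. For $0\le\ell<L$ and $0\le i<q$ put $\ell_i=iL+\ell$ if $i$ is even, and $\ell_i=(i+1)L-1-\ell$ if $i$ is odd. Expanding $\ell_i^2$ gives an integral affine map $T_i$ with $T_i(\ell,\ell^2)=(\ell_i,\ell_i^2)$.

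For $\zeta\in H_L$ write $T_i\zeta=(\alpha_i,\beta_i)$. Since $\ell_{i-1}<\ell_i$ and $\ell_{i-1}+\ell_i=2iL-1$, the vector $T_i\zeta-T_{i-1}\zeta$ is a positive multiple of $(1,2iL-1)$. So the points $T_i\zeta$ form a convex chain. A point $(\alpha,\beta)$ lies on or above this chain exactly when

$$\alpha_0\le\alpha\le\alpha_{q-1},\qquad \beta-\beta_i\ge(2iL-1)(\alpha-\alpha_i)\quad(i=1,\dots,q-1).$$

These inequalities are linear in $(\zeta,\alpha,\beta)$. Add $\beta\le(qL-1)\alpha$, which defines the upper edge of $H_{qL}$. The resulting set of points $(\alpha,\beta)$ is convex, lies in $H_{qL}$ and contains all its vertices. //

## 3. Basic Model of the Example

Let $P\subseteq R^{1+d}$ be a polytope with $0$ in its interior, and let $\bar b\in R^d$. We write points as $v=(v_0,\bar v)$.

A *basis for* $\bar b$ is a set $B$ of $d$ points of $P$ whose parts $\bar v$ are linearly independent and have $\bar b$ as a strictly positive combination. Its *price* is the function $\pi_B(v)=v_0+y\cdot\bar v$ that vanishes on $B$. A *run of length* $T$ is a sequence $B_0,\dots,B_T$ of bases for $\bar b$ in which $B_{i+1}$ arises from $B_i$ by exchanging one point for the unique maximizer of $\pi_{B_i}$ on $P$.

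We specify points by inequalities in $y$. An inequality $y_i\le\psi(y)$ with affine $\psi$ and *weight* $\kappa>0$ stands for the point $v$ such that

$$v_0+y\cdot\bar v=\kappa\,(y_i-\psi(y))\quad\text{for all }y.$$

We say that it *bounds* $y_i$, and call $y_i-\psi(y)$ its *excess*. For any point $v$ we call $v_0+y\cdot\bar v$ its *gain*. The vector $y$ of a basis is found by reading its inequalities as equations.

Fix integers $k\ge1$ and $q\ge2$, and put

(3.1) $\quad d=5k,\qquad R=q^k-1,\qquad \kappa_j=2^{j+2}R,\qquad K=100\kappa_k.$

The coordinates of $y$ form $k$ *levels*. Level $j$ has a digit $z_j$, two registers $r_j^0,r_j^1$ and two gates $g_j^0,g_j^1$. We also use the constants $r_j^2=R$ and $g_0^0=g_0^1=0$, and the notation $0^+=1$, $1^+=2^+=0$. For $j=1,\dots,k$ take the following inequalities.

| name | range | inequality | weight |
|---|---|---|---|
| copy$(j,a)$ | $a=0,1,2$ | $z_j\le r_j^a$ | $K^3$ |
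| track$(j,a)$ | $a=0,1$ | $r_j^a\le z_j-g_j^a+\frac12$ | $K^3$ |
| close$(j,a)$ | $a=0,1$ | $g_j^a\le0$ | $K^3$ |
| open$(j,a)$ | $a=0,1,2$ | $g_j^{a^+}\le4K(r_j^a-z_j)-K-z_j+\frac52$ | $\kappa_j$ |
| lock$(j)$ | | $z_j\le-2K+\frac92-3(g_{j-1}^0+g_{j-1}^1)$ | $\kappa_j/2$ |
| store$(j,a,\ell)$ | $a=0,1$; $\ell=0,\dots,R$ | $r_j^a\le\ell$ | $K+\ell$ |

Let $P$ be the convex hull of these points and of the vectors $\pm e_0,\dots,\pm e_d$. With $\sigma_j=K^{2(k-j)}$, let $\bar b$ have the entry $13K\sigma_j$ at $z_j$, the entry $3\sigma_j$ at each gate of level $j$, and the entry $\sigma_j$ at each register of level $j$.

The mechanism is as follows. The digit equals one register. Opening a gate raises another register to $K+2(z_j-1)$, where the best store inequality has $\ell=z_j-1$. The digit then copies that register.

**Lemma 3.1.** $P$ has an extension of dimension at most $25k+3$ with at most $k(q+25)+3$ inequalities.

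*proof.* We claim that the convex hull of the store points consists of the points whose digit and gate coordinates vanish and whose register coordinates $\theta_{ja}$ satisfy

(3.2) $\quad\theta\ge0,\qquad\sum_{j,a}\theta_{ja}=K+\alpha,\qquad v_0=-K\alpha-\beta\qquad$ for some $(\alpha,\beta)\in H_{R+1}$.

This set is convex and contains the store points. Conversely, write $(\alpha,\beta)$ as a convex combination $\sum\nu_\ell(\ell,\ell^2)$. Then the point in (3.2) is the convex combination of the points store$(j,a,\ell)$ with coefficients $\nu_\ell\theta_{ja}/(K+\alpha)$.

By Lemma 2.2 this hull has a bounded extension with $4k$ variables and $k(q+4)$ inequalities. There remain $11k+2(5k+1)=21k+2$ points, which we include in the standard way. Multiply all constant terms of the extension by a new nonnegative variable, give each remaining point a nonnegative coefficient, and require these $21k+3$ variables to sum to one. //

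A *selection* is a set of $d$ inequalities from the table, one bounding each variable. It is *proper* if it has at most one open inequality, and contains track$(j,a)$ only when it contains neither copy$(j,a)$ nor open$(j,a)$.

**Lemma 3.2.** Every proper selection is a basis for $\bar b$.

*proof.* Order the variables by levels. Within a level take first the registers bounded by store, then the digit, then the gates, and last the registers bounded by track. Each selected right side involves only earlier variables, which proves linear independence.

Represent $\bar b$ by the selection. Let $\phi(y_i)$ be the coefficient of the inequality bounding $y_i$, multiplied by its weight. Let $[\,\cdot\,]$ be $1$ for a selected inequality and $0$ otherwise. Then

$$\phi(r_j^a)=\sigma_j+[\text{copy}(j,a)]\,\phi(z_j)+4K[\text{open}(j,a)]\,\phi(g_j^{a^+}).$$

By properness this equals $\sigma_j$ when track$(j,a)$ is selected. Hence

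$$\phi(g_j^a)=3\sigma_j-[\text{track}(j,a)]\,\sigma_j-3[\text{lock}(j+1)]\,\phi(z_{j+1}),$$

$$\phi(z_j)=13K\sigma_j+\sum_a[\text{track}(j,a)]\,\sigma_j-(4K+1)\sum_a[\text{open}(j,a)]\,\phi(g_j^{a^+}),$$

where the lock term is absent for $j=k$.

We show $0<\phi(z_j)\le14K\sigma_j$ by downward induction. The subtracted lock term lies between $0$ and $42\sigma_j/K<\sigma_j$, so $\sigma_j<\phi(g_j^a)\le3\sigma_j$. At most one open inequality is selected, and therefore $(K-3)\sigma_j\le\phi(z_j)\le(13K+2)\sigma_j$. The first formula now gives $\phi(r_j^a)>0$. //

We say that a selection is *at rest* if it contains all the close inequalities and each level $j$ is in one of two states.

* *Locked.* It contains lock$(j)$, track$(j,0)$ and track$(j,1)$.
* *Active with value $\ell$ and source $a$.* It contains copy$(j,a)$, and track$(j,a')$ for each $a'\in\{0,1\}\setminus\{a\}$. Either $a=2$ and $\ell=R$, or $a\ne2$, $\ell<R$ and it contains store$(j,a,\ell)$.

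At rest all gates are zero. A locked level has $z_j=-2K+\frac92$, and an active level has $z_j=r_j^a=\ell$. In both states

(3.3) $\quad r_j^{a'}-z_j\ge\frac12$ for every $a'\in\{0,1,2\}$ that is not the source of level $j$.

**Lemma 3.3.** Let a selection be at rest, and let $j$ be its highest active level, with value $\ell$ and source $a$. Then a run leads from it to a selection at rest that differs only as follows.

(a) If $\ell=0$, level $j$ is locked.

(b) If $\ell\ge1$, level $j$ is active with value $\ell-1$, and level $j+1$, if it exists, is active with value $R$.

*proof.* Each entering inequality below replaces the one bounding the same variable. All the resulting selections are proper, so they are bases by Lemma 3.2. We must check that each entering point has strictly larger gain than every other generating point of $P$.

Call copy, track and close *heavy*. All coordinates of $y$ below are multiples of $\frac12$ of absolute value at most $4K$. A violated heavy inequality therefore has gain at least $K^3/2$. An open or lock inequality has excess at most $33K^2$ and weight at most $K/100$. A store point or a point $\pm e_i$ has gain at most $8K^2$. Consequently:

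(3.4) If some heavy inequality is violated, the points of largest gain are the heavy inequalities of largest excess.

At rest no heavy inequality is violated. By (3.3), open$(i,a')$ has negative excess unless $a'$ is the source of an active level $i$. All registers are at most $R+\frac12$, so the store points and the points $\pm e_i$ have gain at most $4RK$. For an active level $i$ with value $\ell'$ and source $a'$, the gains of open$(i,a')$ and lock$(i)$ are

(3.5) $\quad\kappa_i(K+\ell'-\tfrac52)\quad$ and $\quad\kappa_i(K+\tfrac12\ell'-\tfrac94)$.

Both lie between $0.9\kappa_iK$ and $1.1\kappa_iK$. Since $\kappa_1=8R$ and $\kappa_{i+1}=2\kappa_i$, the unique best point is lock$(j)$ if $\ell=0$, and open$(j,a)$ if $\ell\ge1$.

Suppose $\ell=0$, so that $a\ne2$. After lock$(j)$ enters, $z_j=-2K+\frac92$ and $r_j^a=0$. The only violated heavy inequality is track$(j,a)$. It enters, and (a) follows.

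Suppose $\ell\ge1$, and put $b=a^+$. The exchanges are the following.

1. open$(j,a)$ enters. Then $g_j^b=-(K+\ell-\frac52)$ and $r_j^b=K+2\ell-2$. If $j<k$, the digit $z_{j+1}$ of the next, locked level rises to $K+3\ell-3>R$, and its registers follow it. No other variable changes.

2. If $j<k$, the only violated heavy inequality is copy$(j+1,2)$. It enters, and level $j+1$ becomes active with value $R$.

3. Now no heavy inequality is violated. The gain of store$(j,b,\ell')$ is
$$(K+\ell')(K+2\ell-2-\ell')=(K+\ell-1)^2-(\ell'-\ell+1)^2.$$
It is largest only at $\ell'=\ell-1$, where it is at least $K^2$. All gates are nonpositive and (3.3) still holds, so the estimates made at rest bound the gains of all other points by $1.1\kappa_kK<K^2$. Hence store$(j,b,\ell-1)$ enters, and $r_j^b=\ell-1$.

4. The only violated heavy inequality is copy$(j,b)$. It enters, and then $z_j=\ell-1$ and $g_j^b=3K-\ell+\frac72$.

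5. The violated heavy inequalities are close$(j,b)$ with excess $g_j^b$, track$(j,b)$ with excess $g_j^b-\frac12$ and, if $a\ne2$, track$(j,a)$ with excess $\frac12$. So close$(j,b)$ enters.

6. If $a\ne2$, the only violated heavy inequality is track$(j,a)$, and it enters.

The selection is now at rest, and level $j$ has value $\ell-1$ and source $b$. //

**Theorem 3.4.** The pair $(P,\bar b)$ has a run of length at least $(q^k-1)^k$.

*proof.* Start at rest with level $1$ active with value $R$ and all other levels locked. Apply Lemma 3.3 until every level is locked. Each time a level becomes active, its value is decreased $R$ times before it is locked again. Each decrease at a level $j<k$ activates level $j+1$. So level $k$ is decreased $R^k$ times. //

## 4. The Example

We first describe a class of problems with short paths.

**Lemma 4.1.** Let $w>0$, and let the polytope $\Omega$ be given by $x\ge0$ and further inequalities that are strict on the box $0\le x\le w$. Let $0=t_0<t_1<\dots<t_n<1$, $\hat x_j=(1-t_j)w_j$ and $f(x)=x-\hat x$. Put

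$$F_i=\{x\in\Omega:x_j=0\text{ for }j>i\},\qquad \xi_j(t)=w_j\max\{t-t_j,0\}.$$

(a) The path has $n$ segments, belonging to $F_0,\dots,F_{n-1}$. With $t=1-\lambda_w$, the equations (2.1) for $F_i$ read

(4.1) $\quad\sum_{u\in U(F_i)}\lambda_uu=\xi(t),\qquad\sum_{u\in U(F_i)}\lambda_u=t,\qquad\mu_j=w_j(t_j-t)\quad(j>i),$

where $t_i\le t\le t_{i+1}$. The linear program on $F_i$ maximizes $t$.

(b) Suppose that $\lambda_w$ and all $\mu_j$ with $j>i$ are basic. Let $\rho$ be a linear function of $x_1,\dots,x_i$ that vanishes at the basic vertices and has $\rho(w)>0$. Then the best reduced cost is attained exactly at the vertices of $F_i$ that maximize $\rho$.

*proof.* Since $f(w)>0$, the first face is $F_0=\{0\}$. The constraints active on $F_i$ are $-x_j\le0$ for $j>i$. The $j$th coordinate of $\hat x-\lambda_ww$ is $w_j(t-t_j)$. This gives (4.1), and nonnegativity forces $t_i\le t\le t_{i+1}$. All these values are feasible because $0\le\xi(t)\le tw$.

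At $t=t_{i+1}$ the point $\xi(t)/t$ lies in the relative interior of $F_i$, and $\mu_{i+1}$ is the only multiplier that vanishes. So the algorithm passes to $F_{i+1}$, or stops if $i=n-1$.

On $F_0$ the objective is $t$. On $F_i$ with $i\ge1$, the function $u\mapsto p\cdot(u-w)$ is a negative multiple of $u_i$. Thus $p\cdot x-p\cdot w$ is a negative multiple of $w_i(t-t_i)$, which proves (a).

Applying $\rho$ to the first $i$ equations gives $t=\text{const}+\sum\lambda_u\rho(u)/\rho(w)$. Only nonbasic variables occur on the right, so their coefficients are the reduced costs for maximizing $t$. //

Now let $B_0,\dots,B_T$ be any run of a pair $(P,\bar b)$, with $T\ge1$. Suppose $P$ has an extension of dimension at most $N$ with $m'$ inequalities. Let $(\gamma_i,\bar b)$ be the point over $\bar b$ in the cone generated by $B_i$. The entering point has positive price because $0$ is interior to $P$. Hence

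$$\gamma_{i+1}-\gamma_i=\pi_{B_i}(\gamma_{i+1},\bar b)>0.$$

Write $B_0=\{u^1,\dots,u^d\}$ and $(\gamma_0,\bar b)=\sum\nu_iu^i$. Define a surjective linear map $A:R^N\to R^{1+d}$ by

(4.2) $\quad Ae_1=-2e_0,\qquad Ae_j=0\ \ (2\le j\le N-d),\qquad Ae_{N+1-i}=(\nu_i/i)\,u^i\ \ (1\le i\le d).$

**Lemma 4.2.** There is a polyhedron $E\subseteq R^N$, given by at most $m'$ inequalities that are strict at $0$, such that $AE=P$.

*proof.* Some relative interior point of the extension is mapped to $0$. Take it as the origin of the affine hull, and discard the inequalities that are identically tight. Multiply by a linear space, mapped to zero, to reach dimension $N$. Any two surjective linear maps $R^N\to R^{1+d}$ differ by an automorphism of $R^N$, so a change of coordinates turns the map into $A$. //

Choose $M>0$ with $A(E\cap[-M,M]^N)=P$. Choose $0<\varepsilon<M$ so that $\varepsilon e_j\in E$ for all $j$. Put $n=N+2$, and for $x\in R^n$ let

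$$s=x_{N+1},\qquad\eta=(x_1-s,\dots,x_N-s),\qquad\Phi(x)=A\eta .$$

Define $\Omega$ by the following inequalities, of which there are at most $m'+2n+1$:

(4.3)
$$x\ge0,\qquad x_n\le1,\qquad\eta\in E,\qquad\sum_j\eta_j\le\varepsilon+Ns,$$
$$\eta_j\ge s-2M\quad(j=1,\dots,N),\qquad\sum_j\eta_j\le N(2M-s).$$

All of them except $x\ge0$ are strict at the origin.

**Lemma 4.3.** $\Omega$ is a polytope with the following properties.

(a) $F_N=\operatorname{conv}\{0,\varepsilon e_1,\dots,\varepsilon e_N\}$.

(b) The unique maximizer of $s$ on $F_{N+1}$ is $v^*=2M(1,\dots,1,0)$.

(c) $\Phi(F_{N+1})=P$.

*proof.* The second line of (4.3) implies $s\le2M$, with equality only if $\eta=0$. Together with $s\ge0$ it also bounds $\eta$. This proves boundedness and (b). Setting $s=0$ gives (a). For $s=M$ every $\eta\in E\cap[-M,M]^N$ is feasible, which gives (c). //

It remains to choose $w$ and $\hat x$. For positive parameters $C,\omega,\delta$ put

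(4.4)
$$w=\omega(\tfrac12,1,\dots,1),\qquad t_j=j\delta\ \ (j\le N-d),\qquad t_j=(C+j)\delta\ \ (N-d<j\le N+1),$$
$$\tau_i=2t_{N+1}-t_1+(\gamma_i-\gamma_0)\delta\ \ (0\le i\le T),\qquad t_n=\tfrac12(\tau_{T-1}+\tau_T),$$

and define $\hat x$ and $f$ as in Lemma 4.1.

**Lemma 4.4.** Take $C$ sufficiently large, then $\omega$ sufficiently small, and then any $\delta>0$ with $t_n<1$. Under (2.2) the algorithm makes exactly $n+T$ pivots, however ties in pricing are broken. Every basis it meets is nondegenerate.

*proof.* For small $\omega$, Lemma 4.1 applies. For each pivot we exhibit nonnegative solutions of (4.1) that are affine in $t$, start at the current basic solution, and use only the basis and the entering column. They form the edge followed by the pivot, and so identify the leaving variable.

The coefficients of the nonzero vertices will be $\omega\delta$ times quantities bounded independently of $\omega$ and $\delta$. After the first pivot $t\ge\delta$. So for small $\omega$ the coefficient of the vertex $0$, which is $t$ minus their sum, stays positive. Also $\lambda_w=1-t>0$.

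*The first $n$ pivots.* On $F_0$ the vertex $0$ enters and $\mu_1$ leaves. On $F_i$ with $1\le i\le N$, take $\rho=x_i$ in Lemma 4.1(b). By Lemma 4.3(a) the vertex $\varepsilon e_i$ enters. The coefficients $\xi_j(t)/\varepsilon$, $j\le i$, increase, and $\mu_{i+1}$ leaves at $t_{i+1}$.

On $F_{N+1}$ take $\rho=s$, so that $v^*$ enters. For $t_{N+1}\le t\le t_n$ the point $\xi(t)$ has

(4.5) $\quad s=\omega(t-t_{N+1}),\qquad\eta_1=\tfrac12\omega(\tau_0-t),\qquad\eta_j=\omega(t_{N+1}-t_j)\quad(2\le j\le N).$

The coefficients of $v^*$ and $\varepsilon e_j$ are $s/(2M)$ and $\eta_j/\varepsilon$. Hence $\varepsilon e_1$ leaves, at $t=\tau_0$.

*The remaining pivots.* By (4.2) and (4.5),

(4.6) $\quad\Phi(\xi(t))=\omega\delta\,\big(\gamma_0+(t-\tau_0)/\delta,\ \bar b\big),\qquad\Phi(w)=\omega e_0.$

Call $v^*,\varepsilon e_2,\dots,\varepsilon e_{N-d}$ *passive*. They span the kernel of $\Phi$ in the hyperplane $x_n=0$. We claim that at $t=\tau_i$, $i<T$, the basic vertices are $0$, the passive vertices, and $d$ others that $\Phi$ maps to positive multiples of the points of $B_i$. This holds for $i=0$.

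Assume it for $i$. By (4.6), Lemma 4.1(b) applies with $\rho=\pi_{B_i}\circ\Phi$. By Lemma 4.3(c), every best vertex is mapped by $\Phi$ to the new point of $B_{i+1}$.

For $\tau_i\le t\le\min\{\tau_{i+1},t_n\}$, the vector $\Phi(\xi(t))$ is $\omega\delta$ times a convex combination of $(\gamma_i,\bar b)$ and $(\gamma_{i+1},\bar b)$. Combining their representations by $B_i$ and $B_{i+1}$ assigns coefficients to the $d$ other vertices and the entering vertex. These coefficients are affine in $t$. They are positive, except for the entering vertex at $\tau_i$ and the vertex corresponding to $B_i\setminus B_{i+1}$ at $\tau_{i+1}$. Their sum is at most $\Lambda\omega\delta$, where $\Lambda$ depends only on the run and on $\varepsilon$.

Subtract this combination of vertices from $\xi(t)$. The remainder lies in the kernel of $\Phi$, so in terms of its own coordinates $s,\eta$ it equals

$$\frac{s}{2M}\,v^*+\sum_{j=2}^{N-d}\eta_je_j .$$

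By (4.5), the corresponding coordinates of $\xi(t)$ are at least $C\omega\delta$ when $t\ge\tau_0$. Let $\Delta$ bound $|s|$ and all $|\eta_j|$ on $\Omega$, and take $C>\Lambda\Delta$. Then all passive coefficients stay positive.

If $i+1<T$, the only variable to vanish is therefore the one corresponding to $B_i\setminus B_{i+1}$, at $\tau_{i+1}$. This proves the claim for $i+1$. If $i+1=T$, then $\mu_n$ vanishes first, at $t_n$, and the algorithm stops. //

We can now prove (1.2).

**Theorem 4.5.** Let $n\ge64$ and $m\ge3n$. There are a polytope $\Omega\subseteq R^n$ given by $m$ inequalities and interior points $w,\hat x$, all rational and of encoding length polynomial in $m$, such that for $f(x)=x-\hat x$ the following hold.

(a) The path from $w$ has $n$ line segments, and the system of $n+m$ equations traces it in $n$ pivots.

(b) The algorithm with $n+1$ equations and Dantzig's rule makes at least $(m/n)^{\lfloor n/32\rfloor^2}$ pivots, all nondegenerate, however ties in pricing are broken.

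Consequently $W(m,n)=(m/n)^{\Theta(n^2)}$ in this range.

*proof.* Take $k=\lfloor n/32\rfloor$ and $q=\lceil m/n\rceil+1$. Theorem 3.4 gives a run of length at least $(q-1)^{k^2}\ge(m/n)^{k^2}$. Since $N=n-2\ge25k+3$, we can use the extension of Lemma 3.1. The number of inequalities in (4.3) is at most

$$k(q+25)+2n+4\le\frac{m+27n}{32}+2n+\frac n{16}=\frac{m+93n}{32}\le m .$$

Add strictly redundant inequalities to reach $m$. Lemma 4.4 then gives (b).

The system of $n+m$ equations replaces $\sum\lambda_uu$ by a vector variable constrained to lie in $tF_i$. By (4.1) this vector, the multipliers and the slacks are affine functions of $t$. So the feasible set for each face is a segment, crossed in one pivot. This gives (a).

The entries of the table, of $\bar b$ and of the extension have length polynomial in $m$. By Cramer's rule, so do the numbers $\gamma_i$ and the coefficients of $\bar b$ in $B_i$, uniformly in $i$. The standard size bounds for rational linear systems [13, Chapter 10] apply to the choices in Lemma 4.2 and to $M$, $\varepsilon$ and $\Delta$. Hence $\Lambda$, $C$, $\omega$ and $\delta$ can be chosen of polynomial length too.

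The last assertion follows from (b) and Lemma 2.1, because $e<m/n$. //

## 5. Remarks

(i) The last linear program of the example is a Dantzig–Wolfe master with a single block, the pyramid $\operatorname{conv}(F_{n-1}\cup\{w\})$, which has fewer than $m$ facets. So the lower bound also holds for the decomposition principle itself, under (2.2) and from a given feasible basis. The underlying program has $n+1$ variables, and its feasible set is a line segment.

(ii) Remark (vii) of [14] suggests starting from the solution of a nearby problem. In Lemma 4.4 neither $\Omega$ nor $w$ depends on $\delta$, while $\hat x\to w$ as $\delta\to0$. The point $w$ solves the problem for $f(x)=x-w$. Thus an arbitrarily small change in the constant term of $f$ can cost the full number of pivots in Theorem 4.5.

(iii) The lower bound concerns exact pricing by (2.2). It does not hold for every rule: on the same instances, bringing in the neighbors of the vertex $0$ takes $n$ pivots. It also relies on generating the same columns many times. If all generated columns are kept and the restricted master is solved before each pricing, at most $(em/n)^n$ columns are generated for each face.

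(iv) We have not optimized the constant $32$, and our lower bound overtakes $(em/n)^n$ only for $n$ above a thousand. The best constant in the exponent of $W(m,n)$ remains open.
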